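# The cost of correct prior information in conditional Wald screening for case-cohort data

Claude

*Autonomous unpublished manuscript*

**Abstract** For case-cohort data, Zhang et al. (2021) rank a very large number $p$ of covariates by their Wald statistics in weighted Cox models that also contain some covariates known to be important. Their theory treats bounded covariates. We determine how far the procedure extends when the candidates are Gaussian given the conditioning covariates, the inactive candidates are conditionally independent, and the sampling fraction is fixed. For finitely many weak signals, the smallest of order $n^{-\kappa}$, we find the largest $\log p$ at which the ranking is consistent, together with its exact constant. We consider two cases: the conditioning covariates are light-tailed or absent, or one of them is a protective factor with a Pareto tail of index at most four. For $1/4\le\kappa<1/2$, the limit has the optimal order $n^{1-2\kappa}$ in both cases. For $0<\kappa<1/4$, it has order $n^{1-2\kappa}/\log n$ in the first case and only $n^{3/4-\kappa}$ in the second. Conditioning on a truly active covariate can therefore cost a power of $n$, and can make the procedure fail where marginal screening succeeds. The cause is a phase transition of the largest null Wald statistic at $\log p\asymp\sqrt n\log n$. Ranking by the conditional score statistic keeps the optimal order throughout.

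**Keywords** Case-cohort design · Conditional screening · Lower bound · Phase transition · Ranking consistency · Wald statistic

## 1 Introduction

The case-cohort design of Prentice (1986) lowers the cost of a cohort study by measuring expensive covariates only for the subjects who fail and for a random subcohort. The Cox model is then commonly fitted by inverse probability weighting (Barlow 1994; Borgan et al. 2000). For a fixed number of covariates, the variance added by sampling and the information bound are well understood (Self and Prentice 1988; Nan et al. 2004).

When the number $p$ of covariates grows exponentially with a power of the cohort size $n$, the analysis usually starts with screening. If the weakest signal has order $n^{-\kappa}$, the benchmark range is $\log p=o(n^{1-2\kappa})$, whose exponent goes back to Fan and Lv (2008). Fan and Song (2010) reach this range in generalized linear models with bounded covariates. For normal covariates their sufficient range is smaller, for example $o(n^{(1-2\kappa)/2})$ in logistic regression. With censored outcomes, Zhao and Li (2012) rank covariates by marginal Cox Wald statistics, and Gorst-Rasmussen and Scheike (2013) use a statistic of score type.

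Barut et al. (2016) showed that placing known important covariates in every working model can reveal variables that marginal screening misses. Hong et al. (2018) carried this idea to the Cox model. Zhang et al. (2021) extended its Wald version to case-cohort data under the name CWSIS. The Cox results of Zhao and Li, Hong et al. and Zhang et al. all assume bounded covariates. The tail term $\exp(-cn^{1-2\kappa})$ in the proofs of Zhang et al. points to the benchmark range, and their simulations use Gaussian covariates. One might therefore expect that boundedness can be removed without loss, and that correct prior information does not narrow the range.

We show that both expectations are false and find the exact limits. Our setting has conditionally Gaussian candidates, conditionally independent inactive candidates, finitely many weak signals and a fixed sampling fraction. The largest $\log p$ that permits a consistent ranking has the following order.

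| Utility and conditioning covariates | $1/4\le\kappa<1/2$ | $0<\kappa<1/4$ |
|---|---|---|
| Wald; light-tailed or none | $n^{1-2\kappa}$ | $n^{1-2\kappa}/\log n$ |
| Wald; protective, with Pareto index at most 4 | $n^{1-2\kappa}$ | $n^{3/4-\kappa}$ |
| Score; either case | $n^{1-2\kappa}$ | $n^{1-2\kappa}$ |

Each entry comes with matching upper and lower bounds on the constant. The results include full-cohort sampling, so they also apply to the Wald rankings of Zhao and Li (2012) and Hong et al. (2018). They do not contradict the theorems for bounded covariates, but determine how far those theorems extend.

Two classical observations are related to ours. A Wald statistic can be too small under a strong alternative (Hauck and Donner 1977; Yee 2022), and a single outlying subject can greatly change the Cox estimator (Reid and Crépeau 1985; Bednarski 1989). Our construction uses the second observation to make the Wald statistic too large under the null. Ye et al. (2022) study Wald tests with Gaussian covariates in one high-dimensional joint Cox model, whereas every model fitted here has fixed dimension. We know of no earlier result giving the transition or the dimension limits above.

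Section 2 describes the model and the utilities. Section 3 states the results, Sect. 4 gives two examples, and Sect. 5 concludes. The Appendix contains the conditions and all proofs.

## 2 Conditional Wald screening for case-cohort data

Consider $n$ independent subjects with failure times $T_i$ and censoring times $C_i\le\tau$. Put $X_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$ and $Y_i(t)=I(X_i\ge t)$. The subcohort indicators $\xi_i$ are independent Bernoulli($\pi$) variables. Covariates are recorded for the *sampled* subjects, those with $\Delta_i=1$ or $\xi_i=1$.

Let $W$ be a vector of covariates whose effects do not change with $n$. These covariates take no part in the ranking. The conditioning vector $V$ is a subvector of $W$ of dimension $q\ge0$. The candidates to be ranked are
$$Z_j=\phi_j^{T}V+G_j,$$
where the $G_j$ are standard normal and independent of $(W,C)$. They consist of a finite active set $\mathcal A$ and $p$ inactive candidates. Given all covariates and $C$, the failure time has hazard
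$$\lambda_0(t)\exp(\alpha_W^TW+\eta),\qquad \eta=\sum_{j\in\mathcal A}\alpha_jG_j. \tag{1}$$
This is a Cox model in $(W,Z)$ in which $Z_j$ has coefficient $\alpha_j$. The conditional signal of an active candidate is $\delta_j=\mathrm{Cov}(G_j,\eta)$.

CWSIS uses the weights
$$w_i(t)=\Delta_i+\frac{(1-\Delta_i)\xi_i}{\hat\pi(t)},\qquad 
\hat\pi(t)=\frac{\sum_i(1-\Delta_i)\xi_iY_i(t)}{\sum_i(1-\Delta_i)Y_i(t)}.$$
Its estimating function for candidate $j$ is the gradient of
$$\mathcal L_j(b,\beta)=\sum_{i}\Delta_i\Big[b^TV_i+\beta Z_{ij}-\log\sum_l w_l(X_i)Y_l(X_i)e^{b^TV_l+\beta Z_{lj}}\Big].$$
Let $(\hat b_j,\hat\beta_j)$ be the maximizer and let $I_j=-\nabla^2\mathcal L_j$. The CWSIS utility is
$$M_j=|\hat\beta_j|/\hat\sigma_j,\qquad \hat\sigma_j^2=[I_j(\hat b_j,\hat\beta_j)^{-1}]_{q+1,q+1}.$$
For $q=0$ this is marginal weighted screening. For comparison, let $\tilde b$ maximize $\mathcal L_j(b,0)$, which does not depend on $j$, and define the score utility
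$$\widetilde M_j=|\partial_\beta\mathcal L_j(\tilde b,0)|\;\big\{[I_j(\tilde b,0)^{-1}]_{q+1,q+1}\big\}^{1/2}.$$
A utility is set to zero when it is undefined. Neither utility changes if $Z_j$ is replaced by $G_j$, so the proofs take $\phi_j=0$.

The following calculation is only a motivation. Suppose there are $N$ cases, and an inactive candidate has score $U>0$ and one very large value $x$. Let $A$ be the fitted number of failures of the subject with that value. The estimating equation is roughly $U=N\hat\beta+Ax$, and the information is roughly $N+Ax^2$. Hence
$$M^2\approx N\hat\beta^2+(\hat\beta x)(\hat\beta U-N\hat\beta^2).$$
The large value lowers the estimate but can raise the information much more. The multiplier $\hat\beta x$ is the increase in the subject's fitted log risk. It can be especially large if the conditioning covariates had assigned the subject a very low risk.

## 3 Theoretical property

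Conditions A1–A3 are listed in Appendix A. They distinguish two cases. In case (L), $V$ has all exponential moments, as it does when it is bounded, Gaussian or empty. In case (P), $V=W$ has one nonnegative protective component with a Pareto tail of index $\nu$, and its other components are bounded.

Let $E_0$ denote expectation in model (1) with $\eta=0$. Put $\rho=E_0\Delta$, $N=n\rho$ and $s(b,t)=E_0\{Y(t)e^{b^TV}\}$. Let $b^0$ maximize
$$m(b)=E_0[\Delta\{b^TV-\log s(b,X)\}].$$
With $\Lambda_0(t)=\int_0^t\lambda_0$ and $\Lambda^0(t)=E_0\{\Delta I(X\le t)/s(b^0,X)\}$, define
$$H=\Lambda_0(X)e^{\alpha_W^TW},\qquad H^0=\Lambda^0(X)e^{b^{0T}V},\qquad w=\Delta+(1-\Delta)\xi/\pi,$$
$$v=\rho^{-1}E_0(\Delta-wH^0)^2,\qquad \mu=\rho^{-1}E_0\{(\Delta-H^0)(\Delta-H)\}.$$
Appendix B shows that $b^0$ exists and that $v$ and $\mu$ are positive and finite. If $V=W$, then $H^0=H$ and the martingale residual $\Delta-H$ has variance $\rho$. In that case
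$$\mu=1,\qquad v=1+\frac{1-\pi}{\pi\rho}E_0\{(1-\Delta)H^2\}, \tag{2}$$
which is the familiar variance inflation of case-cohort sampling.

**Lemma 1** *Under A1–A3, for each $j\in\mathcal A$, both $M_j$ and $\widetilde M_j$ equal $\{1+o_P(1)\}\mu\sqrt N|\delta_j|+O_P(1)$.*

The two utilities thus agree on active candidates. They differ in the far tail for inactive ones. For a sequence $L=L_n$, put $R=L\sqrt{v/N}$. We call $L$ *admissible* if the following hold:

- $L/\log n\to\infty$, and $L\le n^{1-c}$ for some $c>0$.
- In case (P), $L=o(n^{1/2+\min(1/4,\,1/\nu)})$.
- Either $\limsup R/\log n<1/2$ (*subcritical*) or $\liminf R/\log n>1/2$ (*supercritical*).

Define
$$\Gamma(L)=\begin{cases}2vL,&\text{subcritical},\\[2pt] \dfrac{vL}{2}\,\ell_n\Big(1-\dfrac{\ell_n^2}{R^2}\Big),&\text{supercritical},\end{cases}$$
where
$$\ell_n=\begin{cases}\min\{\log n,\ \max(\tfrac12\log n,\ R/\sqrt3)\}&\text{in case (L)},\\ \max(\tfrac12\log n,\ R/\sqrt3)&\text{in case (P)}.\end{cases}$$
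Let $\mathcal F$ be the $\sigma$-field generated by $(X_i,\Delta_i,\xi_i,W_i)$, $i\le n$.

**Lemma 2** *Assume A1–A3. Let $L$ be admissible, $j$ inactive and $\epsilon\in(0,1)$ fixed. With probability tending to one,*
$$P\{M_j^2>(1+\epsilon)\Gamma(L)\mid\mathcal F\}\le e^{-L}/n,\qquad 
P\{M_j^2>(1-\epsilon)\Gamma(L)\mid\mathcal F\}\ge ne^{-L}.$$
*For $\widetilde M_j$, both inequalities hold with $2vL$ in place of $\Gamma(L)$ whenever $L/\log n\to\infty$ and $L\le n^{1-c}$.*

**Theorem 1** (The largest null utility) *Under A1–A3, if $\log p$ is admissible, then*
$$\max_{j\notin\mathcal A}M_j^2\big/\Gamma(\log p)\to1\quad\text{in probability}.$$

As $\log p$ crosses $\tfrac12\sqrt{N/v}\,\log n$, the maximum jumps by a factor of order $\log n$. When $V=W$, formula (2) shows that a smaller subcohort lowers this transition point. Well beyond it, when $R/\log n\to\infty$,
$$\Gamma(L)\sim\frac v2L\log n\ \ \text{in case (L)},\qquad 
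\Gamma(L)\sim\Big(\frac v3\Big)^{3/2}\frac{L^2}{\sqrt N}\ \ \text{in case (P)}. \tag{3}$$

Let $\mathcal S$ be the number of inactive $j$ with $M_j\ge\min_{k\in\mathcal A}M_k$. Ranking consistency means $P(\mathcal S=0)\to1$. Any threshold that retains all active candidates also retains these $\mathcal S$ inactive ones.

**Theorem 2** (The dimension limit) *Assume A1–A3 and $\delta=\min_{j\in\mathcal A}|\delta_j|\asymp n^{-\kappa}$ with $0<\kappa<1/2$. In case (P), assume also $\kappa>1/4-1/\nu$, which is automatic if $\nu\le4$. Put*
$$L^*=\begin{cases}
N\mu^2\delta^2/(2v),&\kappa\ge1/4,\\[2pt]
2N\mu^2\delta^2/(v\log n),&\kappa<1/4,\ \text{case (L)},\\[2pt]
(3N/v)^{3/4}\,\delta,&\kappa<1/4,\ \text{case (P)}.
\end{cases}$$
*For every fixed $\epsilon\in(0,1)$, the following hold.*

*(i) If $\log p\le(1-\epsilon)L^*$, then $P(\mathcal S=0)\to1$.*

*(ii) If $\log p\ge(1+\epsilon)L^*$, then $\mathcal S=p\exp[-\{1+o_P(1)\}L^*]$. With probability tending to one, the $n$ top-ranked candidates do not contain $\mathcal A$.*

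*(iii) For the score utility, (i) and (ii) hold with $L^*=N\mu^2\delta^2/(2v)$ in both cases and on both sides of $\kappa=1/4$.*

Part (ii) covers in particular the recommended list size $\lceil n_{cc}/\log n_{cc}\rceil$, where $n_{cc}$ is the number of sampled subjects.

A standard information argument shows that no procedure improves the order $n^{1-2\kappa}$ in (iii). Let one candidate, at an unknown position, be active with coefficient $\delta$. Even with complete uncensored data, the Kullback–Leibler divergence from the model $\eta=0$ is at most $nE(\delta G+e^{-\delta G}-1)=n(e^{\delta^2/2}-1)$. When $\eta=0$, some position enters a list of size $d$ with probability at most $d/p$. By the data processing inequality, retaining the active candidate with probability at least $1/2$ at every position requires
$$\log(p/d)\le2n(e^{\delta^2/2}-1)+2\log2.$$

## 4 Examples

In both examples $\lambda_0=1$, $C=\tau$, the candidates are independent standard normal variables independent of $W$, and only one candidate is active. The constants $\tau>0$ and $\pi\in(0,1]$ are arbitrary.

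**Example 1** Let $V=W\sim N(0,1)$ and $\alpha_W=10$, and give the active candidate coefficient $n^{-\kappa}$. This is the uncorrelated design in Example 2 of Zhang et al. (2021), with a weak second signal and administrative censoring. Case (L) applies. For $1/4\le\kappa<1/2$, CWSIS and score screening have the same limit on $\log p$. For $0<\kappa<1/4$, the limit of CWSIS is $4/\log n$ times that of score screening.

**Example 2** Let $P(W>t)=(1+t)^{-3}$ for $t\ge0$, so that $W$ has finite variance. Take
$$\lambda(t\mid W,Z)=\exp(-W+n^{-1/8}Z_1),\qquad \log p\sim n^{0.7}.$$
The prior information that $W$ is active is correct.

If $W$ is left out of the working models, case (L) applies with $L^*\asymp n^{0.75}/\log n$. Marginal weighted screening then ranks $Z_1$ first with probability tending to one.

If we condition on $W$, case (P) applies with $L^*\asymp n^{0.625}$. CWSIS then places $p^{1-o_P(1)}$ pure noise covariates above $Z_1$, although the working model for $Z_1$ is exactly correct. The conditional score utility still ranks $Z_1$ first with probability tending to one.

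## 5 Conclusion

For conditionally Gaussian candidates and weak signals as in A1–A3, we have found the exact dimension limit of CWSIS. Among the signal strengths covered by Theorem 2, the benchmark range survives precisely when $\kappa\ge1/4$. For stronger signals, the loss is logarithmic with light-tailed conditioning covariates and polynomial with a protective covariate having a Pareto tail. The loss comes from evaluating the information at the fitted coefficient. The score utility avoids it and needs only one model fit.

Several questions remain. Theorem 1 excludes the transition point $R\sim\frac12\log n$ itself, and Theorem 2 does not cover case (P) with $\kappa\le1/4-1/\nu$. We have not treated vanishing sampling fractions or other candidate distributions. The results are asymptotic and do not quantify the effect at a given sample size.

## Appendix A: regularity conditions

**A1.** The law of $(W,C)$, the vector $\alpha_W$, the function $\lambda_0$ and $\pi\in(0,1]$ do not depend on $n$. Moreover, $0<\Lambda_0(\tau)<\infty$ and $P(C=\tau\mid W)\ge c_0>0$. The $\xi_i$ are independent of all other variables.

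**A2.** The vector $(G_j)$ is Gaussian with standard normal coordinates and is independent of $(W,C)$. Its inactive coordinates are independent of each other and of the active coordinates. The size $|\mathcal A|\ge1$ is fixed, and $0<\mathrm{Var}(\eta)=O(n^{-c})$ for some $c>0$.

**A3.** If $q>0$, the law of $V$ is not concentrated on an affine hyperplane. One of the following holds.

- **(L)** $Ee^{t|V|}<\infty$ for every $t>0$.
- **(P)** $V=W$. Its first component $W_1$ is nonnegative and has a negative coefficient in (1). For some $\nu>0$, $t^\nu P(W_1>t)$ has a positive finite limit. The other components are bounded.

The independence of active and inactive candidates in A2 is the partial orthogonality condition C4 of Zhang et al. (2021). The main departure from their conditions is that the covariates are unbounded.

## Appendix B: lemmas and theoretic proofs

The letters $c$ and $K$ denote positive constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm. Terms involving $V$ are absent if $q=0$. Let $t_1<\dots<t_D$ be the observed failure times, and put
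$$P_k(i)=\frac{w_i(t_k)Y_i(t_k)e^{\tilde b^TV_i}}{\sum_lw_l(t_k)Y_l(t_k)e^{\tilde b^TV_l}},\qquad a_i=\sum_kP_k(i),\qquad r_i=\Delta_i-a_i.$$
Write $E_k$ for the average over subjects under $P_k$, and $E_k(\,\cdot\,;B)$ for its restriction to a set $B$. A candidate with values $g=(g_1,\dots,g_n)$ has score $U=r^Tg$ at $(\tilde b,0)$. Set $h_i=0$ in case (L) and $h_i=|\tilde b_1|W_{i1}$ in case (P). We first prove four auxiliary lemmas.

**Lemma 3** *Under A1–A3, $b^0$ exists and $0<v,\mu<\infty$. There are events in $\mathcal F$, with probability tending to one, on which the following hold uniformly in $i$ and $k$.*

*(a) $D\sim N$, $|r|^2\sim vN$ and $\sum_ir_i(\Delta_i-H_i)\sim\mu N$.*

*(b) $|V_i|\le K(\log n+h_i)$. If $i$ is sampled and at risk at $t_k$, then $P_k(i)=n^{-1+o(1)}e^{-h_i}$. For each $i$, these positive values are within a factor $K$ of each other. In particular, $|r_i|\le n^{o(1)}$.*

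*(c) The second moment matrix of $(1,V^T)^T$ under $P_k$ has eigenvalues in $[1/K,K]$.*

*(d) In case (P), given nonrandom $u_n\to\infty$ with $u_n=o(n^{1/\nu})$, the events can be chosen so that some subcohort member has $X_i=\tau$ and $h_i\sim u_n$.*

**Proof** Given $W$, both $\{X=\tau\}$ and $\{\Delta=1\}$ have positive probability. By A3, $m$ is therefore strictly concave where it is finite. If $V=W$, its gradient vanishes at $\alpha_W$, an interior point of that domain. In case (L), every unit vector $u$ satisfies
$$\limsup_{t\to\infty}m(tu)/t\le E_0\{\Delta(u^TV-\operatorname{ess\,sup}u^TV)\}<0.$$
Thus $b^0$ exists and is unique in both cases.

For $b$ in a small ball about $b^0$, the functions $(1+|V|)^3e^{b^TV}$ have an envelope $\mathcal E(V)$ with all moments finite. The envelope is bounded in case (P). The moments of $H$ and $\Delta|V|$ are also bounded in $n$. Indeed, $He^\eta$ is stochastically smaller than a unit exponential variable, and in case (P) we have $P(\Delta=1\mid W)\le Ke^{\alpha_W^TW}$.

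Since $\mathrm{Var}(\eta)\to0$, the sample can be coupled to a sample with $\eta=0$ so that only $o_P(n)$ pairs $(X_i,\Delta_i)$ differ. By the Cauchy–Schwarz inequality, this changes each average below by $o_P(1)$. The summands are monotone in $t$ and Lipschitz in $b$, so the uniform law of large numbers gives $\hat\pi(t)\to\pi$ and
$$n^{-1}\sum_iw_i(t)Y_i(t)e^{b^TV_i}V_i^{\otimes l}\to E_0\{Y(t)e^{b^TV}V^{\otimes l}\},\qquad l=0,1,2,$$
in probability, uniformly over $t\le\tau$ and the ball. Hence $n^{-1}\{\mathcal L_j(b,0)+D\log n\}\to m(b)$ uniformly on the ball. Concavity gives $\tilde b\to b^0$.

The limiting unnormalized second moment matrices of $(1,V^T)^T$ lie between their positive definite values at $t=\tau$ and $t=0$. This proves (c). The denominator of $P_k(i)$ has order $n$, and the positive weights lie in $[1,2/\pi]$ with probability tending to one. In case (L), $\max_i|V_i|=o_P(\log n)$. In case (P), $\tilde b^TV_i=-h_i+O(1)$. This proves (b).

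The same uniform limits give
$$\big|a_i-\{\Delta_i+(1-\Delta_i)\xi_i/\pi\}H_i^0\big|\le o_P(1)\,\mathcal E(V_i)$$
uniformly in $i$. Since $E_0(w\mid X,\Delta,W)=1$, the law of large numbers gives the limits in (a), with $v$ and $\mu$ finite.

We have $v>0$ because subcohort members censored at $\tau$ have $\Delta-wH^0<0$. Given $(W,C)$, both $\Delta-H^0$ and $\Delta-H$ are nonincreasing in $T$ and drop by one at $T=C$. The second has conditional mean zero when $\eta=0$. Writing their covariance in terms of two independent copies of $T$ shows that
$$E_0\{(\Delta-H^0)(\Delta-H)\mid W,C\}\ge E_0(\Delta\mid W,C)\,E_0(1-\Delta\mid W,C).$$
Hence $\mu>0$.

For (d), fix $\epsilon>0$. A subject has $\xi=1$, $X=\tau$ and $|b_1^0|W_1\in[u_n,(1+\epsilon)u_n]$ with probability at least $c_\epsilon u_n^{-\nu}\gg1/n$. Such a subject exists with probability tending to one. Let $\epsilon$ decrease to zero slowly. ∎

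From now on we condition on $\mathcal F$ and work on these events, on which all error terms can be taken nonrandom. Fix $L$ with $L/\log n\to\infty$ and $L\le n^{1-4c_1}$, where $c_1>0$. For $g\in\mathbb R^n$, put
$$U=r^Tg,\qquad x=\max_i|g_i|,\qquad O=\{i:|g_i|>\log n\}.$$
Call $g$ *regular* if
$$\sum_{i\in O}g_i^2\le8L,\qquad \max_k\{|E_kg|+|E_k(gV)|+|E_kg^2-1|\}\le1/\log n. \tag{B1}$$

**Lemma 4** *Let $g\sim N(0,I_n)$. For large $n$, outside an event of probability at most $e^{-L}/n$, $g$ is regular and*
$$U^2/|r|^2+x^2\le\{2+o(1)\}L. \tag{B2}$$

**Proof** For large $n$, $E\exp\{g_i^2I(i\in O)/4\}\le1+1/n$. By Markov's inequality, the first bound in (B1) fails with probability at most $e^{1-2L}$.

For independent centred variables $\zeta_i$ with bounded subexponential norms, and coefficients $|d_i|\le B$, Bernstein's inequality gives
$$P\Big(\Big|\sum_id_i\zeta_i\Big|>t\Big)\le2\exp[-c\min\{t^2/(nB^2),\,t/B\}]$$
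(Vershynin 2018, Theorem 2.8.2). Lemma 3(b) gives $P_k(i)(1+|V_i|)\le n^{-1+o(1)}$. Thus the second bound in (B1) fails with probability at most $\exp(-n^{1-o(1)})$.

Finally, $U/|r|$ and $g_i$ are standard normal with correlation $r_i/|r|=o(1)$. The sum of their squares exceeds $t$ with probability at most $\exp[-t/\{2+o(1)\}]$. Take $t=\{2+o(1)\}(L+3\log n)$ and sum over $i$. ∎

**Lemma 5** *Let $g$ be regular with $U^2=O(nL)$. The estimator exists and is unique, and $\hat\theta=(\hat b-\tilde b,\hat\beta)$ satisfies*
$$|\hat\theta|=O(\sqrt{L/n}),\qquad |\hat\beta|\le\{1+o(1)\}|U|/N.$$
*Put $\ell^*=|\hat\beta|x$. Let $\bar\ell=\min(\ell^*,\log n)$ in case (L) and $\bar\ell=\ell^*$ in case (P). Uniformly over such $g$:*

*(a) $\widetilde M^2=\{1+o(1)\}U^2/N$. The same holds for $M^2$ if $e^{\ell^*}\sum_{i\in O}g_i^2\le n^{1-c}$ for a fixed $c>0$.*

*(b) $M^2\le\bar\ell\{\hat\beta U-N\hat\beta^2+o(L)\}+O(L)$.*

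**Proof** For $\theta=(\gamma,\beta)$, define
$$y_i=\gamma^TV_i+\beta g_i,\qquad \ell_{ki}=y_i-\log E_ke^y,\qquad Q_k(i)=P_k(i)e^{\ell_{ki}}.$$
The score for $b$ vanishes at $(\tilde b,0)$. Hence $\hat\theta$ minimizes the convex function
$$F(\theta)=\sum_k(\log E_ke^y-E_ky)-\beta U,$$
whose Hessian is $\sum_k\mathrm{Cov}_{Q_k}\{(V^T,g)^T\}$. With $\psi(z)=z(e^z-1)\ge0$,
$$\theta^T\nabla F(\theta)=J-\beta U,\qquad J=\sum_k(E_{Q_k}y-E_ky)=\sum_kE_k\psi(\ell_k).$$
The Schur complement formula gives, at $\hat\theta$,
$$M^2=\hat\beta^2\min_u\sum_k\mathrm{Var}_{Q_k}(g-u^TV). \tag{B3}$$

*Moment bounds.* Let $|\theta|\le n^{-c_1}$ and $\chi_i=(1,V_i^T,g_i)^T$. For $i\notin O$, Lemma 3(b) gives $|\chi_i|\le K(\log n+h_i)$ and $|y_i|\le K|\theta|(\log n+h_i)$. Therefore
$$P_k(i)\,|e^{y_i}-1|\,|\chi_i|^2\le n^{-1+o(1)}|\theta|(\log n+h_i)^3e^{-h_i/2}\le n^{-1+o(1)}|\theta|.$$
For $i\in O$, we have $|\chi_i|^2\le Kg_i^2(1+h_i)^2$ and $e^{y_i}\le2e^{|\beta|x+h_i/2}$. Summing over $i$ gives
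$$E_k(|e^y-1||\chi|^2;O^c)=o(1),\qquad 
E_k\{(1+e^y)|\chi|^2;O\}\le n^{-1+o(1)}e^{|\beta|x}\sum_{i\in O}g_i^2. \tag{B4}$$
Taking $\theta=0$ shows in particular that $E_k(|\chi|^2;O)=o(1)$.

*Existence.* Let $B=\{i\notin O:h_i\le4\log n\}$. Then $E_k(|\chi|^2;B^c)=o(1)$. By (B1) and Lemma 3(c), for every real $z$,
$$E_k\{(y-z)^2;B\}\ge\{1-o(1)\}\beta^2+c|\gamma|^2.$$
Let $y_B=\max_{i\in B}|y_i|$, which is $o(1)$. Projecting $\log E_ke^y$ onto $[-y_B,y_B]$ cannot increase $\psi(\ell_{ki})$ for $i\in B$, and $\psi(z)\sim z^2$ as $z\to0$. The part $J_B$ of $J$ contributed by $B$ therefore satisfies
$$J\ge J_B\ge\{1-o(1)\}N\beta^2+cn|\gamma|^2. \tag{B5}$$

Since $|U|=O(n^{1-2c_1})$, we have $\theta^T\nabla F>0$ on the sphere $|\theta|=n^{-c_1}$. Thus $F$ attains its minimum inside the sphere. The minimizer is unique, because $(V^T,g)^T$ has nonsingular covariance under $P_k$, and hence under every $Q_k$. At the minimum, $J=\hat\beta U$. Now (B5) gives the stated bounds on $\hat\theta$ and $\hat\beta$, and also $J=O(L)$.

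*Part (a).* By (B1), the Hessian at zero is $N\{\mathrm{diag}(\Sigma,1)+o(1)\}$, where $\Sigma$ has eigenvalues in $[1/K,K]$. This proves the claim for $\widetilde M$. Under the additional assumption, (B4) shows that the same expansion holds along the segment from $0$ to $\hat\theta$. Since $\nabla F(\hat\theta)-\nabla F(0)=(0,U)$, we obtain $\hat\beta=\{1+o(1)\}U/N$ and $\hat\sigma^2\sim1/N$.

*Part (b).* We may assume $\hat\beta\ne0$. The inequality $e^{|z|}\ge1+|z|$ implies
$$z^2e^z\le(1+z_+)\psi(z)\qquad\text{for all real }z. \tag{B6}$$
Taking $u=-(\hat b-\tilde b)/\hat\beta$ in (B3) gives
$$M^2\le\sum_k\mathrm{Var}_{Q_k}(y)\le\sum_{k,i}P_k(i)\,\ell_{ki}^2e^{\ell_{ki}}. \tag{B7}$$
By Jensen's inequality, $\log E_ke^y\ge E_ky\ge-K|\hat\theta|$. Hence $\ell_{ki}\le o(1)$ on $B$, and for all $i$,
$$\ell_{ki}\le\ell^*+K|\hat\theta|(\log n+h_i).$$

If $h_i>2\ell^*+4\log n$, then $\ell_{ki}\le0.6h_i$. The corresponding term of (B7) is at most $n^{-1+o(1)}e^{-h_i/3}\le n^{-7/3+o(1)}$, so all such terms sum to $o(1)$.

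For the remaining terms, $\ell_{ki}\le\{1+o(1)\}\ell^*+o(1)$. In case (L), $Q_k(i)\le1$ also gives $\ell_{ki}\le\{1+o(1)\}\log n$ whenever $P_k(i)>0$. Applying (B6) to (B7) yields
$$M^2\le o(1)+2J+\{1+o(1)\}\bar\ell\,(J-J_B).$$
Part (b) follows from $J=\hat\beta U=O(L)$ and (B5). ∎

The next lemma shows that a single subject can attain the bound in (b).

**Lemma 6** *Let $\ell\ge\frac12\log n$ and $L\ell=o(n)$. Suppose subject $i^*$ has $P_k(i^*)>0$ for at least $L$ values of $k$, and*
$$h_{i^*}=O(\ell),\qquad \log(L/a_{i^*})\sim\ell. \tag{B8}$$
*Let $g$ be regular with $O=\{i^*\}$, $g_{i^*}=x$ and $0<U\asymp\sqrt{nL}$. If $\beta_\circ=\ell/x$ satisfies $cU\le N\beta_\circ\le(1-c)U$, then*
$$M^2\ge\{1-o(1)\}\,\ell\,(\beta_\circ U-N\beta_\circ^2).$$

**Proof** Lemma 5 applies. At $\hat\theta$, put $\omega_k=Q_k(i^*)$ and $A=\sum_k\omega_k$. Let $P_k'$ and $Q_k'$ be $P_k$ and $Q_k$ conditioned on $i\ne i^*$. By (B4), along the segment from $0$ to $\hat\theta$, the first two moments of $(V,g)$ under $Q_k'$ differ from those under $P_k$ by $o(1)$. Integrating the covariance along this segment gives
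$$E_{Q'_k}g-E_{P'_k}g=\hat\beta+o(|\hat\theta|).$$
Also $E_{Q_k'}g=o(1)$, and $|E_{P_k'}g-E_kg|\le n^{-1+o(1)}x=o(\sqrt{L/n})$.

The estimating equation for $\beta$ is $U=\sum_k(E_{Q_k}g-E_kg)$. It therefore reads $U=N\hat\beta+\{1+o(1)\}Ax+o(U)$. Since $N\hat\beta=O(U)$ and $U/x\asymp L/\ell$,
$$U=N\hat\beta+Ax+o(U),\qquad A=O(L/\ell). \tag{B9}$$

By (B4), $\omega_k/(1-\omega_k)=\{1+o(1)\}P_k(i^*)e^{y_{i^*}}$. By Lemma 3(b), the positive odds are within a constant factor of each other. At least $L$ of them are positive and $A=o(L)$, so $\max_k\omega_k=o(1)$. Consequently $A\sim a_{i^*}e^{y_{i^*}}$. Since $|V_{i^*}|=O(\ell)$, we have $y_{i^*}=\hat\beta x+o(\ell)$, and (B8) gives
$$\hat\beta x=\ell+\log(A/L)+o(\ell). \tag{B10}$$

As $A\le L$, this shows that $\hat\beta\le\{1+o(1)\}\beta_\circ$. Then (B9) gives $Ax\ge cU-o(U)$, so $A\asymp L/\ell$. Returning to (B10) and (B9), we conclude that
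$$\hat\beta\sim\beta_\circ,\qquad Ax\sim U-N\beta_\circ. \tag{B11}$$

It remains to show that adjustment for $V$ does not remove the contribution of $i^*$ to the information. For $\zeta=g-u^TV$,
$$\mathrm{Var}_{Q_k}\zeta=(1-\omega_k)\mathrm{Var}_{Q_k'}\zeta+\omega_k(1-\omega_k)(\zeta_{i^*}-E_{Q_k'}\zeta)^2.$$
Summing over $k$ gives
$$\sum_k\mathrm{Var}_{Q_k}\zeta\ge cn|u|^2+\{1-o(1)\}A\,(x-1-K\ell|u|)_+^2.$$
Fix $\epsilon\in(0,1)$. If $K\ell|u|\le\epsilon x$, the second term is at least $\{(1-\epsilon)^2-o(1)\}Ax^2$. Otherwise the first term is at least $c_\epsilon nx^2/\ell^2$. This eventually exceeds $Ax^2$, because $A\ell^2=O(L\ell)=o(n)$. The minimum in (B3) is thus at least $\{1-o(1)\}Ax^2$, and (B11) completes the proof. ∎

### Proof of Lemma 1

Write $\eta=\sigma G_0$ with $G_0$ standard normal. With probability tending to one, $\max_iH_i\le2\log n$. This holds because $H_ie^{\eta_i}$ is dominated by a unit exponential variable and $\max_i|\eta_i|=o_P(1)$.

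Given $\mathcal F$, the $G_{i0}$ are independent. Their densities are proportional to the standard normal density multiplied by
$$\exp\{\Delta_i\sigma z-H_i(e^{\sigma z}-1)\}
=1+(\Delta_i-H_i)\sigma z+O(\sigma^2z^2e^{3|z|}\log^2n).$$
For large $n$, this multiplier is at most $e^{|z|}$. Moreover, $G_j-(\delta_j/\sigma)G_0$ is centred normal and independent of $G_0$ and $\mathcal F$. Conditionally on $\mathcal F$, the $G_{ij}$ are therefore independent and uniformly sub-Gaussian, with
$$E(G_{ij}\mid\mathcal F)=\delta_j\{\Delta_i-H_i+O(\sigma\log^2n)\},\qquad E(G_{ij}^2\mid\mathcal F)=1+O(\sigma\log n).$$

Since $\sum_i|r_i|\le2D$, Lemma 3(a) and Chebyshev's inequality give
$$U=\{1+o(1)\}\mu N\delta_j+O_P(\sqrt n).$$
With probability tending to one, $O$ is empty, and the Bernstein bound in Lemma 4 shows that (B1) holds. Apply Lemma 5(a) with $L=n^{1-c}$, where $c>0$ is small enough that $\sigma^2=O(n^{-c})$. ∎

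### Proof of Lemma 2

*The score utility and the subcritical case.* On the event of Lemma 4, Lemma 5 applies, and
$$\ell^*\le\{1+o(1)\}\sqrt{v/N}\,\frac{|U|}{|r|}\,x\le\{1+o(1)\}R. \tag{B12}$$
Lemma 5(a) gives $\widetilde M^2=\{v+o(1)\}U^2/|r|^2$. If $L$ is subcritical, then $L=O(\sqrt n\log n)$ and $8Le^{\ell^*}\le n^{1-c}$, so the same holds for $M^2$.

The upper bounds now follow from (B2). For the lower bounds, $U/|r|$ is standard normal. Hence $U^2/|r|^2>(2-\epsilon)L$ has probability $\exp[-\{1-\epsilon/2+o(1)\}L]$. After removing the exceptional event of Lemma 4, this still exceeds $ne^{-L}$.

*The supercritical upper bound.* Work on the same event. By (B2), there are $v'\to v$ and $L'\sim L$ such that
$$\hat\beta^2U^2\le2v'L'\Big(N\hat\beta^2-\frac{N\ell^{*2}}{2L'}\Big).$$
Using $\sqrt{2ab}\le a/2+b$ and (B12), we obtain
$$\hat\beta U-N\hat\beta^2\le\frac{vL}2\Big(1-\frac{\ell^{*2}}{R^2}\Big)+o(L).$$
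Put $f(\ell)=\ell(1-\ell^2/R^2)$. We have $\bar\ell\le\ell^*$, $\bar\ell=O(\ell_n)$ and $f(\ell_n)\asymp\ell_n\to\infty$. Lemma 5(b) therefore gives
$$M^2\le\tfrac12vLf(\bar\ell)+o\{\Gamma(L)\}.$$

On $[0,\infty)$, the function $f$ is concave with maximum at $R/\sqrt3$. Thus $\ell_n$ maximizes $f$ over $[\frac12\log n,\log n]$ in case (L), and over $[\frac12\log n,\infty)$ in case (P). This settles the case $\bar\ell\ge\frac12\log n$.

Suppose now that $\bar\ell<\frac12\log n$, so that $\bar\ell=\ell^*$. If $R\ge\log n$, then $f$ increases on $[0,\frac12\log n]$, and again $f(\bar\ell)\le f(\ell_n)$. If $R<\log n$, then $L=O(\sqrt n\log n)$. For a fixed small $c>0$, there are two possibilities.

- If $\ell^*\le(\frac12-c)\log n$, Lemma 5(a) gives $M^2=O(L)=o\{\Gamma(L)\}$.
- Otherwise, the bound $|f'|\le2$ on $[0,R]$ gives $f(\bar\ell)\le f(\ell_n)+2c\log n$.

Taking $c$ small proves the upper bound.

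*The supercritical lower bound.* We first find a subject to which Lemma 6 applies with $\ell=\ell_n$. Admissibility gives $L\ell_n=o(n)$. Also
$$\log L\le\{1+o(1)\}\ell_n. \tag{B13}$$
This is clear if $\ell_n=\log n$. Otherwise $R\le\sqrt3\,\ell_n$, and it follows from $\log L=\frac12\log n+\log R+O(1)$.

In case (L), let $i^*$ be the subject who fails at $t_{k^*}$, where $k^*=\min(D,\lceil Lne^{-\ell_n}\rceil)$. This subject belongs to $k^*\ge L$ risk sets and has $a_{i^*}=k^*n^{-1+o(1)}$. Hence
$$\log(L/a_{i^*})=\max(\ell_n,\log L)+o(\log n)\sim\ell_n.$$

In case (P), apply Lemma 3(d) with $u_n=\max(\ell_n-\log L,\sqrt{\log n})$. This is allowed because $\ell_n\le R=o(n^{1/\nu})$. The resulting subject $i^*$ belongs to all $D$ risk sets and has $a_{i^*}=n^{o(1)}e^{-h_{i^*}}$. Then (B8) follows from (B13).

Fix a small $\epsilon'>0$, and put
$$L'=(1-\epsilon')L,\qquad \vartheta=\frac{\ell_n}{(1-\epsilon')R},\qquad 
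x_0=\Big(\frac{2L'\vartheta^2}{1+\vartheta^2}\Big)^{1/2},\qquad z_0=\Big(\frac{2L'}{1+\vartheta^2}\Big)^{1/2}.$$
Supercriticality gives $\vartheta\le1-c$, uniformly for small $\epsilon'$. Moreover, $x_0\asymp\ell_n\sqrt{n/L}\gg\log n$.

Let $\mathbf e$ be the unit vector obtained from $r$ by setting coordinate $i^*$ to zero and normalizing. Let $g^\perp$ be the projection of $g$ orthogonal to both $\mathbf e$ and the $i^*$th coordinate vector. The variables $g_{i^*}$, $\mathbf e^Tg$ and $g^\perp$ are independent. Since $x_0^2+z_0^2=2L'$, the event
$$g_{i^*}\in[x_0,x_0+1],\qquad \mathbf e^Tg\in[z_0,z_0+1],\qquad \max_i|g_i^\perp|\le\tfrac12\log n$$
has probability $\exp\{-L'+o(L)\}$. Its intersection with the event of Lemma 4 has probability at least $ne^{-L}$ for large $n$.

On this intersection $O=\{i^*\}$, because $\max_i|\mathbf e_i|\le n^{-1/2+o(1)}$ and $z_0=O(\sqrt L)$. Also $x\sim x_0$ and $U\sim z_0\sqrt{vN}$. With $\beta_\circ=\ell_n/x$, substitution gives
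$$\beta_\circ U\sim vL',\qquad N\beta_\circ^2\sim vL'(1+\vartheta^2)/2.$$
Thus $N\beta_\circ/U$ stays away from zero and one, and Lemma 6 yields
$$M^2\ge\{1-o(1)\}\frac{vL'}2\ell_n(1-\vartheta^2)\ge\{1-K\epsilon'-o(1)\}\Gamma(L).$$
Choose $\epsilon'$ small enough that $K\epsilon'<\epsilon$. ∎

### Proof of Theorem 1

Take $L=\log p$ in Lemma 2. Given $\mathcal F$, the inactive utilities are independent and identically distributed. The conditional probability that some $M_j^2$ exceeds $(1+\epsilon)\Gamma(L)$ is at most $1/n$. The conditional probability that none exceeds $(1-\epsilon)\Gamma(L)$ is at most $(1-n/p)^p\le e^{-n}$. ∎

### Proof of Theorem 2

By Lemma 1,
$$\min_{k\in\mathcal A}M_k^2=\{1+o_P(1)\}N\mu^2\delta^2.$$
For each fixed $t>0$, the sequence $tL^*$ is admissible. If $\kappa\ge1/4$, it is subcritical, since $R=O(1)$. If $\kappa<1/4$, then $R/\log n\to\infty$. In case (P) we then have $L^*\asymp n^{3/4-\kappa}$, which meets the growth restriction because $\kappa>\max(0,1/4-1/\nu)$.

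By the definition of $\Gamma$ and by (2) and (3),
$$\frac{\Gamma(tL^*)}{N\mu^2\delta^2}\to
\begin{cases}t^2,&\kappa<1/4\text{ in case (P)},\\ t,&\text{otherwise}.\end{cases}$$
Given $\mathcal F$ and the active candidates, $\mathcal S$ is binomial with $p$ trials and some success probability $\Pi_n$. Applying Lemma 2 with $L=tL^*$, for fixed $t$ just below and just above one, gives
$$\log\Pi_n=-\{1+o_P(1)\}L^*.$$

Under (i), $p\Pi_n\to0$ in probability, so $P(\mathcal S=0)\to1$. Under (ii), $p\Pi_n\ge e^{\epsilon L^*/2}$ with probability tending to one, and Chebyshev's inequality gives $\mathcal S/(p\Pi_n)\to1$. The same bounds hold for the number of inactive utilities strictly above the smallest active one. That number therefore exceeds $n$ with probability tending to one.

For (iii), repeat the argument with $2vL$ in place of $\Gamma(L)$. ∎
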